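# THE PRICE OF DENSE CONNECTIVITY: A NEARLY TIGHT MEMORY–SIZE LAW FOR RECTIFIER NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dense connections let a layer read the features of many earlier layers. We determine, up to logarithmic factors in the exponent, what it costs to do without them. The *memory* of a rectifier network is the largest rank of the hidden weights crossing a cut in its order of evaluation. Plain, residual and fractal networks of small width have small memory, even if every layer reads the input. We prove that every network with $n$ neurons and arbitrary real weights can be realized exactly with memory $w$ and $n^{O(1)}\exp(O(g\log^2 2g))$ neurons, where $g=n/w$. Conversely, for almost every choice of weights, a DenseNet with $n$ neurons and at least $n$ inputs requires $\exp(\Omega(g/\log g))$ neurons whenever $w$ is at least its layer width. Polynomial size therefore becomes possible at memory $n/(\log n)^{1+o(1)}$. As a consequence, an $L$-layer DenseNet is worth a factor $L/(\log L)^{1+o(1)}$ in width against competitors of polynomial size and any depth. Connections of span $k\le\sqrt L$ are worth a factor $\Theta(k)$.

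## 1 INTRODUCTION

A layer of a DenseNet (Huang et al., 2017) reads the features of all earlier layers. A ResNet (He et al., 2016) or a FractalNet (Larsson et al., 2017) merges features by summation and carries only a few of them forward. Anonymous (n.d.) asked whether this difference matters for expressive power, or only for training. That work introduced the *dense gain*, the factor by which a standard network must be widened to realize the functions of a dense one. It studied this gain for the convolutional arithmetic circuits of Cohen et al. (2016).

Two parts of the question remained open. Arithmetic circuits have linear activations, so a dense block collapses to one layer and the rectifier case is not covered. Also, the competitor had the same depth as the dense network, so it could not use extra layers to recompute features that it was unable to store.

Recomputation is powerful. Narrow rectifier networks are universal (Lu et al., 2017; Hanin & Sellke, 2017). Vardi et al. (2022) approximate any network on $\mathbb R^d$, with high probability over the input, using width $O(d)$ and polynomial overhead. They also realize a network of width $r$ and depth $L$ exactly, with width $2(d+L-1)$ and depth about $(2r)^{L-1}$. Stier (2026) studies such conversions for shallow networks. On the side of connectivity, Krešo et al. (2019) observe that a residual block can imitate a dense block if it is wide enough to hold every feature. Mijoski & Karbevski (2026) show that a skip connection generically cannot be absorbed at equal width. These works do not determine how the required size changes as the width shrinks.

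In this work we determine that dependence. For a generic DenseNet with $n$ neurons and at least $n$ inputs, the smallest exact realization with memory $w=n/g$ has a size $T$ satisfying

$$\frac{g}{4000\ln g}\ \le\ \ln T\ \le\ C\,(g\ln^2 g+\ln n).$$

This holds from the layer width of the DenseNet up to $w=n/300$. The upper bound holds for *every* rectifier network. Generic DenseNets are thus nearly the hardest networks to compress, and yet all networks admit sublinear memory at polynomial size. The lower bound places no restriction on the depth or the weights of the competitor.

The closest analogues are in the pebble game. There, $O(n/\log n)$ pebbles suffice for graphs of bounded in-degree (Hopcroft et al., 1977), and matching bounds and time–space tradeoffs are known (Paul et al., 1977; Lengauer & Tarjan, 1982). Our networks have unbounded in-degree, and our competitors need not compute any neuron of the target, so pebbling bounds do not apply.

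We do borrow several ideas. The upper bound reuses occupied registers, as in Ben-Or & Cleve (1992) and catalytic computation (Buhrman et al., 2014), and it uses the reversible schedule of Bennett (1989). The lower bound combines shrinkage under random restrictions (Subbotovskaya, 1961) with the division of a computation into time intervals (Borodin & Cook, 1982). Removing biases and linearizing neurons by restricting the input also appear in Hertrich et al. (2021) and Safran (2026).

Section 2 fixes notation and Section 3 defines memory. Section 4 states the two bounds, and Section 5 draws the consequences for the dense gain. All proofs are in the appendices.

## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and $\sigma(u)=\max(u,0)$, applied entrywise. A *network* of *size* $n$ on $\mathbb R^d$ is given by

$$z=Px+b+A\sigma(z),\qquad f(x)=\ell(x)+c\,\sigma(z).\tag{1}$$

Here $A\in\mathbb R^{n\times n}$ is strictly lower triangular, $c$ is a row vector and $\ell$ is affine. Every feedforward ReLU network takes this form once its neurons are listed in an order of evaluation. Note that every neuron may read the input and feed the output. "Almost every" refers to Lebesgue measure, so such statements hold with probability 1 for any weight distribution with a density.

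A *restriction* is a map $\pi:[n]\to\{+,-,*\}$. It replaces the activation of neuron $i$ by the identity if $\pi(i)=+$, and by zero if $\pi(i)=-$. These neurons are *fixed* and the others are *free*. A restriction *extends* $\pi$ if it agrees with $\pi$ on the neurons that $\pi$ fixes.

Let $D_\pi$ and $F_\pi$ be the diagonal projectors onto the $+$ neurons and the free neurons. Without biases, the restricted network satisfies

$$z=P_\pi x+A_\pi F_\pi\sigma(z),\qquad P_\pi=(I-AD_\pi)^{-1}P,\qquad A_\pi=(I-AD_\pi)^{-1}A.\tag{2}$$

The entry $(A_\pi)_{ij}$ is the total weight of the paths from $j$ to $i$ whose interior neurons are all fixed to $+$.

## 3 RECTIFIER NETWORKS AS REGISTER PROGRAMS

**Definition 1** *The memory of the network (1) is $\max_j\operatorname{rank}A_{>j,\le j}$. For a function $f$, let $T_f(w)$ be the least size of a network of memory at most $w$ that equals $f$ on $\mathbb R^d$.*

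A *program* has real registers, initially zero, and may read $x$ at any time. An instruction evaluates at most one neuron, whose preactivation is affine in $x$ and the registers. It then replaces the registers by affine functions of $x$, the registers and that neuron. Later neurons depend on earlier ones only through the registers, so a program with $w$ registers is a network of memory at most $w$.

Such a program is also a plain layered network of width $2w+1$ with the input supplied to each layer. Each layer holds the new neuron and the positive and negative parts of the registers.

**Proposition 1** *Suppose all layers and residual streams have width at most $W$. The memory is at most $kW$ if each layer reads the previous $k$ layers, at most $3W$ for a residual network, and at most $(K+1)W$ for a FractalNet with $K$ columns.*

*Proof.* Deferred to Appendix B.1.

## 4 DENSELY CONNECTED RECTIFIER NETWORKS

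An *$(L,r,k)$ network*, with $k\le L$, has $L$ layers of $r$ neurons. Each layer reads the input and the previous $k$ layers, and the output reads all layers. The span $k$ is the growth rate of Anonymous (n.d.). The case $k=1$ is a standard network with input connections. The case $k=L$ is a dense block at one spatial position, which we call a *DenseNet*. We write $n=Lr$.

### 4.1 TRADING CONNECTIONS FOR SIZE

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $f$ be computed by any network of size $n$, with any topology, input dimension and real weights. For $4\le w\le n$ and $g=n/w$, some program with at most $w$ registers computes $f$ exactly using at most*

$$n^C\exp\!\big(Cg\ln^2(2g)\big)$$

*neurons.*

*Proof.* Deferred to Appendix B.2.

The program resolves neurons in decreasing order of magnitude, one group at a time. Values belonging to later groups are much smaller than those of earlier groups. They can therefore stay in their registers while the same registers are used to recompute an earlier group. Positive homogeneity lets us cancel the resulting error exactly.

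### 4.2 THE TRADE IS NEARLY OPTIMAL

**Theorem 4.2** *Let $d\ge Lr$. For almost every choice of weights, the function $f$ of an $(L,r,k)$ network satisfies the following. For every integer $w$ with $r\le w\le kr/300$, and with $g=kr/w$,*

$$T_f(w)\ \ge\ w\left(1+\frac{L}{2k\ln g}\right)^{g/1000}.$$

*Proof.* Deferred to Appendix B.3.

**Remark 1** *If $r\le d<Lr$, the theorem holds with $L$ replaced by $L'=\lfloor d/r\rfloor$ and $k$ by $\min(k,L')$.*

The proof fixes neurons of the dense network at random by taking directional derivatives. A stretch of the competitor that reads few linear forms of the input soon loses all of them, and keeps only what enters through its memory. Neighbouring stretches can then be merged. Their number falls geometrically, while the dense network loses only a small fraction of its neurons in each round.

## 5 PRACTICAL IMPLICATIONS

Throughout this section $d\ge Lr$, and all statements hold for almost every choice of weights. Taking $k=L$ gives the law stated in the introduction.

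**Theorem 5.1** *For a DenseNet, $\max(r,4)\le w\le n/300$ and $g=n/w$,*

$$\frac{g}{4000\ln g}\le\ln T_f(w)\le C\,(g\ln^2g+\ln n),$$

*where $C$ is an absolute constant.*

Next we free the dense gain from the requirement of equal depth.

**Definition 2** *The dense gain of an $(L,r,k)$ network against size $T$ is $G(T)=\min\{w/r:\ w\ge r,\ T_f(w)\le T\}$.*

**Theorem 5.2** *Fix $r$ and a sufficiently large constant $a$. There are constants $c_1,c_2>0$ such that the following hold for large $L$.*

*(i) If $k=L$, then*

$$c_1\frac{L}{\ln L\,\ln\ln L}\le G(n^a)\le c_2\frac{L(\ln\ln L)^2}{\ln L}.$$

*(ii) If $k\le\sqrt L$, then $c_1k\le G(n^a)\le k$.*

These are *strong* gains in the terminology of Anonymous (n.d.), since they hold with probability 1. By contrast, the depth efficiency of the convolutional rectifier networks of Cohen & Shashua (2016) fails on a set of positive measure. Our last result compares the three architectures directly.

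**Theorem 5.3** *There is an absolute constant $c_0>0$ with the following property. Suppose a network of width $Gr$, with $G\ge1$, realizes a DenseNet with $L\ge2$ layers of width $r$. If it is plain or residual, it has at least $c_0\exp(c_0L/(G\ln L))$ layers. If it is a FractalNet, it has at least $c_0\exp(c_0\sqrt{L/(G\ln L)})$ layers. This holds even if each of its layers reads the input.*

*Proof of Theorems 5.1 to 5.3.* Deferred to Appendix B.4.

Concatenation is therefore exponentially more efficient than summation at comparable width. Polynomially many extra layers recover only about a factor $\log L$ of that advantage in width.

The scope of these results is as follows. Like the original dense gain, they concern exact realization, and we claim no lower bound for approximation. The lower bound concerns memory below the input dimension. The simulation may use very large weights. Finally, two quantitative questions remain open: the gap of order $\ln^3g$ in Theorem 5.1, and the full curve $T_f(w)$ when $k$ is much smaller than $L$.

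## REFERENCES

Anonymous. A tensor analysis on dense connectivity via convolutional arithmetic circuits. Manuscript under double-blind review, n.d.

M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.

C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 1989.

A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.

H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.

N. Cohen, O. Sharir, and A. Shashua. On the expressive power of deep learning: A tensor analysis. *COLT*, 2016.

N. Cohen and A. Shashua. Convolutional rectifier networks as generalized tensor decompositions. *ICML*, 2016.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

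K. He, X. Zhang, S. Ren, and J. Sun. Deep residual learning for image recognition. *CVPR*, 2016.

C. Hertrich, A. Basu, M. Di Summa, and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. *NeurIPS*, 2021.

J. Hopcroft, W. Paul, and L. Valiant. On time versus space. *J. ACM*, 1977.

G. Huang, Z. Liu, L. van der Maaten, and K. Q. Weinberger. Densely connected convolutional networks. *CVPR*, 2017.

I. Krešo, J. Krapac, and S. Šegvić. Efficient ladder-style DenseNets for semantic segmentation of large images. arXiv:1905.05661, 2019.

G. Larsson, M. Maire, and G. Shakhnarovich. FractalNet: Ultra-deep neural networks without residuals. *ICLR*, 2017.

T. Lengauer and R. E. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. *J. ACM*, 1982.

Z. Lu, H. Pu, F. Wang, Z. Hu, and L. Wang. The expressive power of neural networks: A view from the width. *NeurIPS*, 2017.

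A. Mijoski and M. Karbevski. Can an MLP absorb its own skip connection exactly? arXiv:2604.23705, 2026.

W. Paul, R. E. Tarjan, and J. Celoni. Space bounds for a game on graphs. *Math. Systems Theory*, 1977.

I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.

J. Stier. Trading width for depth: Exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557, 2026.

B. A. Subbotovskaya. Realizations of linear functions by formulas using ∨, &, ¬. *Soviet Math. Dokl.*, 1961.

G. Vardi, G. Yehudai, and O. Shamir. Width is less important than depth in ReLU neural networks. *COLT*, 2022.

## A PRELIMINARY LEMMAS

The *localization* of a function $f$ at $v$ is $f_v(\delta)=\lim_{\varepsilon\downarrow0}(f(v+\varepsilon\delta)-f(v))/\varepsilon$. It depends only on the function, not on the network computing it.

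**Lemma 1** *Let a network restricted by $\pi$ compute $f$, and let $u$ be its vector of preactivations at $v$. Obtain $\pi'$ from $\pi$ by fixing every free neuron with $u_i\ne0$ to the sign of $u_i$.*

*(a) The same network without biases, restricted by $\pi'$, computes $f_v$. Moreover, $f(v+\delta)=f(v)+f_v(\delta)$ whenever the newly fixed neurons have the same signs at $v+\delta$ as at $v$.*

*(b) If the network has no biases and $\pi''$ extends $\pi'$, then $F_{\pi''}P_{\pi''}v=0$.*

*Proof.* Under the sign condition, $\sigma(u_i+\Delta)-\sigma(u_i)$ equals $\Delta$, $0$ or $\sigma(\Delta)$ according as $u_i$ is positive, negative or zero. So the increments obey the equations of the bias-free network restricted by $\pi'$. That network is positively homogeneous, and the sign condition holds for small $\delta$. This proves (a).

For (b), the vector of activations at $v$ is $D_{\pi'}u$. It equals $D_{\pi''}u$, because $u$ vanishes on the neurons that $\pi'$ leaves free. Hence $u=Pv+AD_{\pi''}u$, that is, $u=P_{\pi''}v$. Finally $F_{\pi''}u=0$. ∎

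For an interval $J$ of consecutive neurons, let $W_\pi(J)$ be the span of the rows of $P_\pi$ indexed by the free neurons of $J$.

**Lemma 2** *If the memory is at most $w$ and $\pi'$ extends $\pi$, then $W_{\pi'}(J)\subseteq W_\pi(J)+E$ for some subspace $E$ of dimension at most $w$.*

*Proof.* Write $D=D_\pi$, $D'=D_{\pi'}$ and $\Delta=P_{\pi'}-P_\pi$. Since $P_\pi=P+ADP_\pi$, and likewise for $\pi'$, we have $\Delta=A(D'P_{\pi'}-DP_\pi)$. Taking the rows in $J$ gives

$$(I-A_{JJ}D'_{JJ})\Delta_J=A_{JJ}\big((D'-D)P_\pi\big)_J+A_{J,<J}\big(D'P_{\pi'}-DP_\pi\big)_{<J}.$$

The factor on the left is invertible. The rows of the first term on the right lie in $W_\pi(J)$. The second term has rank at most $w$, and we take $E$ to be its row space. ∎

**Lemma 3** *Consider an $(L,r,k)$ network with $k\ge2$, and put $\kappa=r\lfloor k/2\rfloor$. For almost every $(A,c)$, the following hold for every restriction $\pi$ that fixes all odd layers to $+$.*

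*(a) For every free $j$, the number $c^\pi_j=c_j+(cD_\pi A_\pi)_j$ is nonzero.*

*(b) Let $\varphi$ be a row vector whose support $X$ consists of at most $\kappa$ free neurons, and let $i\in X$. Then $(\varphi A_\pi)_j=0$ for at most $|X|-1$ of the free neurons $j$ in layers before that of $i$.*

*Proof.* Part (a) concerns finitely many nonzero polynomials.

For (b), fix $\pi$, $X$, $i$ and a set $Y$ of $|X|$ free neurons in layers before that of $i$. There are finitely many such choices. It suffices to show that, almost surely, row $i$ of $(A_\pi)_{XY}$ is outside the span of the other rows. That span is a proper subspace of $\mathbb R^Y$.

Let $N$ be the set of neurons that $i$ reads, and let $\alpha=A_{iN}$. Row $i$ equals $\alpha Z$, where $Z=(I+D_\pi A_\pi)_{NY}$. Since $i$ is free, it is not interior to any path counted by $A_\pi$. So neither $Z$ nor the other rows depend on $\alpha$. If $Z$ has full column rank, then $\alpha\mapsto\alpha Z$ is onto, and Fubini's theorem finishes the proof. As the minors of $Z$ are polynomials, it is enough to find one choice of weights giving full column rank.

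Put $h=\lfloor k/2\rfloor$. A *track* consists of the neurons at one position within their layer, over all layers in one odd residue class modulo $2h$. There are $\kappa$ disjoint tracks. They are fixed to $+$, and consecutive neurons of a track are connected. Give each $y\in Y$ its own track.

If $y\in N$, take the path of length zero at $y$. Otherwise go from $y$ to the next neuron of its track, and follow the track to its last neuron before the layer of $i$. That neuron lies in $N$. These paths are disjoint. Put weight 1 on their edges and 0 elsewhere. The rows of $Z$ indexed by their endpoints then form a permutation matrix. ∎

In the last two lemmas, $z(t)$ is the solution of $z=t+A\sigma(z)$. The map $t\mapsto z(t)$ is a homeomorphism of $\mathbb R^n$, with inverse $z\mapsto z-A\sigma(z)$.

**Lemma 4** *Let $\zeta^1,\dots,\zeta^N:\mathbb R^n\to\mathbb R^n$ be maps whose coordinates are each computed with $w$ registers and $S$ neurons, where linear maps count as $w=S=0$. Suppose that for every $t$ in a dense set, some $\zeta^e(t)$ equals $z(t)$. Then $c\,\sigma(z(t))$ is computed on all of $\mathbb R^n$ with $w+4$ registers and $O(Nn^2(S+1))$ neurons.*

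*Proof.* Put $\operatorname{res}(\zeta)=\zeta-t-A\sigma(\zeta)$. Entrywise, $|\zeta-z|\le|\operatorname{res}(\zeta)|+|A||\zeta-z|$. Since $|A|$ is nilpotent, there is a constant $\Gamma$ with $|c\sigma(\zeta)-c\sigma(z)|\le\Gamma\|\operatorname{res}(\zeta)\|_1$. Therefore

$$c\,\sigma(z(t))=\min_e\Big(c\,\sigma(\zeta^e(t))+\Gamma\|\operatorname{res}(\zeta^e(t))\|_1\Big)$$

on a dense set, and hence everywhere by continuity. Use one register each for the running minimum, the current bracket, one coordinate of the residual, and one coordinate of $\zeta^e$. Recompute the last whenever it is needed. ∎

Call $z$ *$\Lambda$-separated* if its coordinates are nonzero and $|z_i/z_j|\notin(1/\Lambda,\Lambda)$ for all $i\ne j$.

**Lemma 5** *Let $\Lambda>1$, $\rho=\max(\Lambda^2,\max_{ij}|A_{ij}|)$, and $\Delta_e=\operatorname{diag}(\rho^{-ei})_{i\in[n]}$ for $e\in[n^2]$. The entries of $\Delta_eA\Delta_e^{-1}$ lie in $[-1,1]$. If $z$ has no zero coordinate, then some $\Delta_ez$ is $\Lambda$-separated.*

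*Proof.* The first claim holds because $A$ is strictly lower triangular. For $i<j$, increasing $e$ by one multiplies the ratio of coordinates $i$ and $j$ by at least $\Lambda^2$. So each pair excludes at most one value of $e$, and there are fewer than $n^2$ pairs. ∎

## B DEFERRED PROOFS

### B.1 Proof of Proposition 1

For span $k$, cut after $a$ neurons of layer $l$. Layers $l-k+1,\dots,l-1$ and these $a$ neurons contribute rank at most $(k-1)W+a$. Across the cut, layer $l-k$ feeds at most $W-a$ neurons. The total is at most $kW$.

A residual network can be evaluated while storing its stream and two consecutive layers.

A fractal block with one column is a single layer and needs $2W$ registers. A block with $K+1$ columns joins, linearly, one layer and a composition of two blocks with $K$ columns. Evaluating the single layer first and storing its output costs $W$ further registers. ∎

### B.2 Proof of Theorem 4.1

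It suffices to compute $t\mapsto c\,\sigma(z(t))$ and substitute $t=Px+b$. The main work is the following claim.

**Claim.** *Let $n=Qm$ with $Q\ge2$. There is $\Lambda=\Lambda(n)$ such that, if all $|A_{ij}|\le1$, then for each $i$ some program with $O(m\ln Q)$ registers and $Q^{O(Q)}n^{O(1)}$ neurons returns $z_i(t)$ whenever $z(t)$ is $\Lambda$-separated.*

Constants in $O(\cdot)$ are absolute. Constants in $\lesssim$ and $\gtrsim$ depend only on $n$, and never on $\Lambda$, $A$ or $t$. We choose $\Lambda$ last.

**Step 1: groups and records.** Fix $t$ such that $z=z(t)$ is $\Lambda$-separated. Sort the neurons by decreasing $|z_i|$ and cut this order into $Q$ *groups* of size $m$. The groups depend on $t$, and the program is not told them. Let $\theta_q$ be the smallest magnitude in group $q$, and let $\theta_0=\Lambda\max_i|z_i|$. All magnitudes in groups after the $q$-th are at most $\theta_q/\Lambda$.

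Let $\pi_q$ fix the first $q$ groups to their signs, and write $D_q,F_q,A_q$ for its matrices. Define

$$\zeta^q=(I-AD_q)^{-1}t,\qquad y^q=F_q\zeta^q,\qquad s^q=(F_{q-1}-F_q)\zeta^q.$$

Then $\zeta^0=t$ and $\zeta^Q=z$. By (2),

$$z-\zeta^q=A_qF_q\sigma(z),\qquad\text{so}\qquad\|z-\zeta^q\|\lesssim\theta_q/\Lambda.\tag{3}$$

For large $\Lambda$, the $m$ nonzero entries of $s^q$ thus have the signs of the corresponding $z_i$. Their magnitudes are at least $\theta_q/2$ and differ pairwise by factors of at least $\Lambda/4$. In particular, $(D_q-D_{q-1})\zeta^q=\sigma(s^q)$. Hence $(I-AD_{q-1})\zeta^q=t+A\sigma(s^q)$, which gives

$$\zeta^q-\zeta^{q-1}=A_{q-1}\sigma(s^q),\qquad s^q+y^q=y^{q-1}+F_{q-1}A_{q-1}\sigma(s^q).\tag{4}$$

Encode $\pi_q$ by $\beta^q\in\{0,1\}^{2n}$, where $\beta^q_i=1$ means $\pi_q(i)=+$ and $\beta^q_{n+i}=1$ means $\pi_q(i)=-$. Let $\nu_q$ be the smallest nonzero $|s^q_i|$, let $\nu_0=\Lambda\|t\|_1$, and put

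$$\omega_q=\nu_q\sum_{e=1}^{2n}\beta^q_e4^{-e}.$$

Then $\theta_q\lesssim\nu_q\lesssim\theta_q$.

Divide $[n]$ into $Q$ *blocks* of $m$ consecutive indices. The $q$-th *record* consists of $Q+1$ *pages*: the pair $(\nu_q,\omega_q)$ and the $Q$ blocks of $y^q$. All its entries are $\lesssim\theta_q$.

**Step 2: three subroutines.** Fix $q\ge1$, and write $\nu,\omega,\beta$ for the quantities with index $q-1$. Call a neuron *safe* in a run if its preactivation is either exactly zero or $\gtrsim\theta_q$ in absolute value.

*(a) Multiplying by a stored bit.* Start from $\omega'=\omega$ and repeat

$$\omega'\leftarrow4\omega',\qquad \gamma\leftarrow2\sigma(\omega'-\nu/2)-2\sigma(\omega'-\nu),\qquad\omega'\leftarrow\omega'-\gamma.$$

After $e$ repetitions, $\gamma=\beta_e\nu$. For $|u|\le\nu/2$ we then have $\beta_eu=\sigma(u+2\gamma-\nu)-\gamma$. This last preactivation has magnitude at least $\nu/2$. The others are integer multiples of $4^{-2n}\nu$. So all these neurons are safe.

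*(b) Storing a sparse vector.* Let $s$ have at most $m$ nonzero entries, with magnitudes at least $\theta_q/2$ that differ pairwise by factors of at least $4n$. Put $\hat s_i=\sigma(s_i)$ and $\hat s_{n+i}=\sigma(-s_i)$. Keep two decreasing lists of length $m$, padded with zeros. The list $U$ holds the nonzero numbers $\hat s_e$, and the list $V$ holds the nonzero numbers $e\hat s_e$. The two lists are in the same order, so

$$\hat s_e=\sum_{a=1}^m\sigma\big(U_a-|V_a-eU_a|\big).$$

To store a new coordinate $s_i$, insert $\hat s_i+\hat s_{n+i}$ into $U$ and $i\hat s_i+(n+i)\hat s_{n+i}$ into $V$. An insertion uses $m$ max/min comparisons and discards the last minimum. Every preactivation is an integer multiple of some $U_a$, or a difference of two values of one list. So all these neurons are safe.

*(c) Computing $(A_{q-1}\sigma(s))_i$ for a stored $s$ with $\|s\|\lesssim\theta_{q-1}/\Lambda$.* Write $B=AD_{q-1}$ in block form, and let $N_b=(I-B_{bb})^{-1}$. Block $b$ of $A_{q-1}\sigma(s)$ equals

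$$\sum_{b_1<\dots<b_j=b}N_{b_j}B_{b_jb_{j-1}}\cdots N_{b_2}B_{b_2b_1}N_{b_1}\big(A\sigma(s)\big)_{b_1}.$$

Evaluate the at most $2^Q$ terms one after another, each from right to left. Apply $N_b$ by forward substitution, and multiply by entries of $D_{q-1}$ using (a). All multiplied values are $\lesssim\theta_{q-1}/\Lambda$, so (a) applies. Multiplication by the entry $1-\beta_i-\beta_{n+i}$ of $F_{q-1}$ works in the same way. This takes $O(m)$ registers and $2^Qn^{O(1)}$ neurons, all safe.

**Step 3: one stage.** For $\tau\ge0$ let

$$\sigma_\tau(u)=2\sigma(u-\tau/4)-\sigma(u-\tau/2).$$

This equals $0$ for $u\le\tau/4$ and $u$ for $u\ge\tau/2$. Also $\sigma_0=\sigma$.

A *sweep* with threshold $\tau$ starts with empty lists. For $i=1,\dots,n$ it computes

$$u_i=y_i^{q-1}+\big(F_{q-1}A_{q-1}\sigma(s)\big)_i,\qquad\hat s_i=\sigma_\tau(u_i),\qquad\hat s_{n+i}=\sigma_\tau(-u_i),$$

and stores the new coordinate. Since $A_{q-1}$ is strictly lower triangular, $u_i$ involves only coordinates that are already stored.

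*Stage $q$* reads $(\nu,\omega)$, sweeps with threshold $0$, sets $\tau=U_m$, and sweeps again with threshold $\tau$.

To analyze the first sweep, let $\tilde z$ agree with $z$ on group $q$ and vanish elsewhere. Put $\tilde y=\tilde z-F_{q-1}A_{q-1}\sigma(\tilde z)$. If the sweep were given $\tilde y$, induction on $i$ shows that it would store exactly $\tilde z$, and so it would return $U_m=\theta_q$. By the identity in (3) for $q-1$, we have $\|y^{q-1}-\tilde y\|\lesssim\theta_q/\Lambda$. The sweep is a network whose size and weights are bounded in terms of $n$, so its Lipschitz constant is $\lesssim1$. Therefore

$$|\tau-\theta_q|\lesssim\theta_q/\Lambda.\tag{5}$$

In the second sweep, suppose the coordinates before $i$ agree with $s^q$. Then (4) gives $u_i=s^q_i+y^q_i$. By (3), $|u_i|\ge0.9\,\theta_q$ if $i$ is in group $q$, and $|u_i|\lesssim\theta_q/\Lambda$ otherwise. So the threshold keeps exactly $s_i^q$. By induction, the second sweep stores $s^q$.

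The stage ends by producing one prescribed output $\xi$, of one of three kinds.

- A block of $y^q$. This is obtained from (4) after reading the same block of $y^{q-1}$.
- The pair $(\nu_q,\omega_q)$. Here $\nu_q=U_m$ and $\beta^q_e\nu_q=\min(\nu_q,\ \beta_e\nu+\hat s_e)$. The neurons in these minima are safe.
- A coordinate of $\zeta^q-\zeta^{q-1}$, again obtained from (4).

The stage is thus a chain of $p=2Q+2$ *transitions*

$$\Sigma_e=H_e(\Sigma_{e-1},\ \text{one page of record }q-1),\qquad\Sigma_0=0,\quad\Sigma_p=\xi.$$

The intermediate state $(\nu,\omega,\tau,U,V)$ has $O(m)$ entries. Each $H_e$ is a bias-free program with $O(m)$ registers and $2^Qn^{O(1)}$ neurons. It does not depend on $t$ or $\Lambda$.

We need the following stability property.

> (S) If a vector $\delta$ of perturbations with $\|\delta\|\lesssim\theta_q/\Lambda$ is added to the arguments of the transitions, then the output is $\xi+h(\delta)$. Here $h$ is positively homogeneous and $\|h(\delta)\|\lesssim\|\delta\|$. All states are $\lesssim\theta_{q-1}$.

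The size bounds follow from the Lipschitz bound, which also shows that (5) survives the perturbation. The first sweep affects the output only through $\tau$. In the second sweep, the neurons inside each $\sigma_\tau$ have preactivations $\gtrsim\theta_q$ in magnitude. So each $\sigma_\tau$ returns its argument or zero, just as in the unperturbed run, whatever the error in $\tau$. Replace each $\sigma_\tau$ by that linear map. All remaining neurons that affect the output are safe, so those with nonzero preactivation keep their signs. Lemma 1(a) now gives (S).

**Step 4: sharing registers between stages.** We use two *banks*. Each has one slot for a page and $\lceil\log_2p\rceil$ slots for states. Stage $q$ works in bank $q\bmod2$. A separate scratch area of $O(m)$ registers evaluates the maps $H_e$ and is cleared after each use.

We construct a procedure $\mathrm{Call}_q$ that adds $\pm\xi$ to a target outside bank $q\bmod 2$ and changes nothing else. The procedure $\mathrm{Call}_0$ computes a page of record $0$ directly from $t$.

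For $q\ge1$, define $\mathrm{Run}(e,e',\mathrm{src},\mathrm{dst},\eta)$ as follows.

- If $e'=e+1$, add the required page to the page slot using $\mathrm{Call}_{q-1}$. Then add $\eta H_{e'}(\mathrm{src},\text{page slot})$ to $\mathrm{dst}$. Finally subtract the page using $\mathrm{Call}_{q-1}$.
- Otherwise let $e''=\lfloor(e+e')/2\rfloor$, and let $\mathrm{tmp}$ be the slot reserved for this depth of the recursion. Execute $\mathrm{Run}(e,e'',\mathrm{src},\mathrm{tmp},1)$, then $\mathrm{Run}(e'',e',\mathrm{tmp},\mathrm{dst},\eta)$, then $\mathrm{Run}(e,e'',\mathrm{src},\mathrm{tmp},-1)$.

Suppose the calls to stage $q-1$ are exact. By induction on $e'-e$, Run changes only $\mathrm{dst}$. It adds $\eta$ times a quantity determined by $\mathrm{src}$ and the initial contents of the slots it uses. Indeed, the third recursive step subtracts exactly what the first one added.

Consequently $\mathrm{Run}(0,p,0,\text{target},\eta)$ adds $\eta$ times the output of a perturbed stage. The perturbations $\delta$ are copies of the initial contents of the bank.

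Now let $\mathrm{Call}_q$ execute this Run with $\eta=\pm2$, double its bank, execute it with $\eta=\mp1$, and halve its bank. When (S) applies, the target changes by

$$\pm\big(2(\xi+h(\delta))-(\xi+h(2\delta))\big)=\pm\xi.$$

It remains to check that (S) always applies. We show by induction on $q$ that $\mathrm{Call}_q$ is exact under the following conditions at entry:

1. Its own bank is $\lesssim\theta_q/\Lambda$.
2. The other bank is $\lesssim\theta_q$.
3. If the target lies in the other bank, then $\xi$ is a page.

Follow the execution one instruction at a time. As long as the earlier inner calls were exact, (S) shows that its own bank stays $\lesssim\theta_{q-1}$. The other bank stays $\lesssim\theta_q\le\theta_{q-1}/\Lambda$, because pages of record $q$ are $\lesssim\theta_q$. These are the entry conditions for $\mathrm{Call}_{q-1}$, so the next inner call is exact too. The implied constants grow over at most $Q\le n$ levels and never involve $\Lambda$. Hence one sufficiently large $\Lambda(n)$ works for all of them.

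Finally, $z_i=t_i+\sum_q(\zeta^q-\zeta^{q-1})_i$ is accumulated in one extra register by $Q$ calls, each entered with both banks zero. In total there are $O(m\ln Q)$ registers. A call evaluates at most $2\cdot3^{\lceil\log_2p\rceil}\le6p^2$ transitions. So its number of neurons satisfies

$$S_q\le6p^2\big(2S_{q-1}+2^Qn^{O(1)}\big),\qquad S_0=O(n).$$

Thus $S_Q\le Q^{O(Q)}n^{O(1)}$, which proves the Claim.

**Step 5: all inputs.** Let $Q=\lceil C_1g\ln(2g)\rceil$, where $C_1$ is a large absolute constant.

If $Q>n$, apply Lemma 4 to the $2^n$ linear maps $(I-AD)^{-1}t$, where $D$ ranges over the diagonal $0/1$ matrices. This uses four registers and $O(n^22^Q)$ neurons.

If $Q\le n$, put $m=\lceil n/Q\rceil$ and pad the network to $Qm\le2n$ neurons. For each matrix $\Delta_e$ of Lemma 5, the vector $\Delta_ez$ solves the system with weights $\Delta_eA\Delta_e^{-1}$ and input $\Delta_et$. Apply the Claim to that system and undo the scaling. This gives $O(n^2)$ candidate maps. One of them is correct whenever $z(t)$ has no zero coordinate, and such $t$ are dense.

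Lemma 4 now gives an exact program. It has $O((n/Q)\ln Q)$ registers, which is at most $w$ for large $C_1$. Its size is $Q^{O(Q)}n^{O(1)}$, and $Q\ln Q=O(g\ln^2(2g))$. ∎

### B.3 Proof of Theorem 4.2

Assume that $P$ has rank $n$ and that the conclusions of Lemma 3 hold. Let a *competitor* of size $T$ and memory at most $w$ compute $f$. Since $k\ge300$, we have $\kappa\ge0.498\,kr\ge134w$.

**Step 1: restricting both networks.** Choose $x^*$ with $Px^*+b=0$. Localize both networks at $x^*$, and substitute $x=P^+t$, where $P^+$ is a right inverse of $P$. The target becomes $z=t+A\sigma(z)$. The competitor becomes a bias-free restricted network with the same hidden weights.

For each target neuron $j$ define

$$v_j^+=e_j-Ae_j,\qquad v_j^-=-e_j,$$

where $e_j$ is the $j$-th unit vector. Under any restriction that leaves $j$ free, the input $v_j^\pm$ produces $z=\pm e_j$. By Lemma 1(a), localizing at $v_j^\pm$ fixes neuron $j$ to $\pm$ and fixes no other target neuron.

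Whenever we fix a target neuron, we localize both networks in this way, so they keep computing the same function. Write $\pi$ for the current restriction of the target and $\chi$ for that of the competitor. The spaces $W_\chi(J)$ always refer to the competitor. Let

$$K_\pi=\{\varphi:\ \varphi v_j^{\pi(j)}=0\text{ for every fixed }j\}.$$

By Lemma 1(b), for every interval $J$,

$$W_\chi(J)\subseteq K_\pi.\tag{6}$$

We begin by fixing all odd layers to $+$. This leaves $s_0=r\lfloor L/2\rfloor\ge\kappa$ free neurons.

From then on, if $s$ target neurons are free, then

$$\dim W_\chi([T])\ge s.\tag{7}$$

To see this, let $M=(I-AD_\pi)^{-1}$. By (2), the target computes a linear function plus $\sum_{j\text{ free}}c_j^\pi\sigma(z_j)$. Compare the open set where all free $z_i$ are negative with the open set where only $z_j$ is positive among them. Both are nonempty. The gradients on them differ by $c^\pi_jM_j$, where $M_j$ is row $j$ of $M$.

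Also by (2), the competitor computes a linear function plus a function of the forms in $W_\chi([T])$. So differences of its gradients lie in that space. The rows $M_j$ are independent and $c_j^\pi\ne0$, which proves (7).

**Step 2: surviving forms are fragile.** Give the free target neurons *positions* $1,\dots,s$ in their order of evaluation. Call a free neuron $j$ *sensitive* for $\varphi$ if $\varphi v_j^+\ne0$ or $\varphi v_j^-\ne0$. Equivalently, $\varphi_j\ne0$ or $(\varphi A)_j\ne0$.

A form $\varphi\in K_\pi$ satisfies $\varphi=\varphi F_\pi+\varphi AD_\pi$. Hence

$$\varphi=\varphi F_\pi M,\qquad\varphi A=\varphi F_\pi A_\pi.\tag{8}$$

Let $X$ be the support of $\varphi F_\pi$, and suppose its last element has position $l>2w$. We claim that at least $\min(\kappa,l/4)$ of the first $l$ positions are sensitive.

All of $X$ is sensitive, so assume $|X|<\min(\kappa,l/4)$. At least $l-r\ge l/2$ free neurons lie in layers before that of the last element of $X$. By (8) and Lemma 3(b), $\varphi A$ vanishes on fewer than $l/4$ of them. The claim follows.

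**Step 3: one round.** Suppose $s$ neurons are free. Define

$$\mu(l)=\frac1{\min(\max(l,2w),\kappa)},\qquad\lambda=1+\ln\frac\kappa{2w},\qquad\Omega=\lambda+\frac s\kappa.$$

Then $\mu$ is nonincreasing and $\sum_{l\le s}\mu(l)\le\Omega$.

A *round* consists of $\lceil64w\Omega\rceil$ random steps and a final step. A random step picks a current position $l$ with probability proportional to $\mu(l)$, and fixes that neuron to a uniformly random sign. The final step fixes the first $2w$ free neurons to $-$. A round fixes at most $67w\Omega$ neurons, and we run it only when $s>67w\Omega$.

*For any subspace $U$ of dimension at most $2w$ chosen before the round, $U\cap K_\pi=0$ after the round with probability at least $3/4$.*

Call $U$ *settled* if every $\varphi\in U\cap K_\pi$ vanishes at all positions beyond $2w$. As neurons are fixed, positions only decrease and $K_\pi$ only shrinks. So a settled space stays settled.

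If $U$ is not settled, choose a form $\varphi$ witnessing this, and let $l>2w$ be its last nonzero position. By Step 2, its sensitive positions have total weight at least $\min(\kappa,l/4)\,\mu(l)\ge1/4$. At a sensitive position, at least one of the two signs removes $\varphi$ from $K_\pi$. So the next random step lowers $\dim(U\cap K_\pi)$ with conditional probability at least $1/(8\Omega)$.

This dimension can drop at most $2w$ times. The expected number of steps taken while $U$ is unsettled is therefore at most $16w\Omega$. By Markov's inequality, $U$ is settled before the final step with probability at least $3/4$. In that case, after the final step every $\varphi\in U\cap K_\pi$ has $\varphi F_\pi=0$. Then $\varphi=0$ by (8).

**Step 4: merging intervals.** We maintain a partition of the competitor's neurons into intervals. Each interval $J$ carries the space $U_J=W_\chi(J)$ *as it was when $J$ was created*, and we ensure that $\dim U_J\le2w$. Initially we take $N_0=\lceil T/(2w)\rceil$ intervals of at most $2w$ neurons each.

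By Lemma 2, at any later time $W_\chi(J)\subseteq U_J+E$ with $\dim E\le w$. This has two consequences.

- We always have $\dim W_\chi(J)\le3w$.
- If $U_J\cap K_\pi=0$, then $W_\chi(J)\cap U_J=0$ by (6), and so $\dim W_\chi(J)\le w$.

Before a round, group the $N$ intervals into $\lfloor N/2\rfloor$ disjoint adjacent pairs. After it, merge each pair in which both members satisfy $U_J\cap K_\pi=0$. The space of a merged interval has dimension at most $2w$, as required.

By Step 3, each pair merges with probability at least $1/2$. Hence some outcome of the round leaves $N'$ intervals with

$$N'-1\le\tfrac34(N-1).$$

We choose such an outcome in every round.

If more than $3w$ target neurons are free after $R$ rounds, then (7) shows that at least two intervals remain. Therefore

$$T\ge2w(N_0-1)\ge2w\,(4/3)^R.\tag{9}$$

**Step 5: counting rounds.** Since $67w\Omega=(67w/\kappa)(s+\lambda\kappa)$, a round multiplies $s+\lambda\kappa$ by at least $1-67w/\kappa\ge e^{-134w/\kappa}$. Put

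$$\rho=\frac{\kappa}{134w}\ln\Big(1+\frac{s_0}{\lambda\kappa}\Big),\qquad R=\max(\lfloor\rho\rfloor-1,\,0).$$

If $R\ge1$, then throughout the first $R$ rounds

$$s+\lambda\kappa\ \ge\ \lambda\kappa\, e^{134w/\kappa}\ \ge\ \lambda\kappa+134w.$$

So all these rounds can be run, and they leave more than $3w$ free neurons. If $R=0$, the same holds because $s_0\ge134w$. By (9),

$$T\ge2w(4/3)^{\rho-2}\ge w\Big(1+\frac{s_0}{\lambda\kappa}\Big)^{\kappa\ln(4/3)/(134w)}.$$

The exponent is at least $g/1000$, because $\kappa\ge0.498\,kr$. Also $s_0/\kappa\ge L/(2k)$ and $\lambda\le1+\ln(g/4)\le\ln g$. This proves the theorem.

For Remark 1, choose $x^*$ so that the first $L'$ layers vanish, using only their input weights and biases. For almost all later biases, every later preactivation is nonzero at $x^*$. The localization at $x^*$ is then an $(L',r,\min(k,L'))$ network. Its output weights are the original ones of these layers, shifted by a vector that does not depend on them. So Lemma 3 still holds almost surely, and the proof above applies. ∎

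### B.4 Proof of Theorems 5.1 to 5.3

For $k=L$ and $r\le w\le n/300$, Theorem 4.2 and the inequality $\ln(1+u)\ge u/2$ on $[0,1]$ give

$$\ln\frac{T_f(w)}{w}\ge\frac g{4000\ln g},\qquad g=\frac nw\le L.\tag{10}$$

Together with Theorem 4.1, this proves Theorem 5.1.

For Theorem 5.2(i), suppose $T_f(w)\le n^a$ with $w\ge r$. Then either $g<300$, or (10) gives $g=O(\ln n\,\ln\ln n)$. Conversely, Theorem 4.1 gives polynomial size when $g$ is of order $\ln n/(\ln\ln n)^2$. Since $w/r=L/g$, part (i) follows.

For Theorem 5.2(ii), the upper bound is Proposition 1. For the lower bound we may assume $g=kr/w\ge300$, so that $L\ge300^2$. The base in Theorem 4.2 is then at least $\sqrt L/\ln L\ge L^{1/4}$. Hence $L^{g/4000}\le(Lr)^a$, and so $g=O(1)$.

For Theorem 5.3, let the competitor have $N$ layers, so its size is at most $NGr$. By Proposition 1 we may take $w=3Gr$ for a plain or residual network. A fractal block with $K$ columns has $2^K-1$ layers, so for a FractalNet we may take $w=(1+\lfloor\log_2(N+1)\rfloor)Gr$. In both cases, either $w>n/300$, or (10) gives

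$$\ln N\ge\frac{n}{4000\,w\ln L}.$$

For $w=3Gr$, the first alternative means $L/G<900$, where the stated bound is trivial for small $c_0$. The second alternative is the stated bound. For the FractalNet, either alternative gives $\ln^2(N+1)=\Omega(L/(G\ln L))$. ∎
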